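# A Direct-Sum Theorem for Cutting Plane Methods with Multiple Constraint Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multiple instance learning on structured data* leads to convex programs with several sets of constraints, each accessed through its own search for the most violated constraint. Standard Cutting Plane bounds charge every set for the difficulty of the others. This paper shows that, for quadratically regularized problems, the sets can be decoupled. Suppose that the constraint normals of the $i$-th of $m$ sets lie in a known compact symmetric convex set, and that the best algorithm for this set alone needs $n_i$ searches to reach precision $\epsilon_i$. We give a deterministic method that solves the joint problem to precision $\sum_i\epsilon_i$ with $\tilde O(n_i+\sqrt{mn_i})$ searches in set $i$, for all $i$ simultaneously. Deterministic methods cannot avoid the second term in general. A set whose normals span a known $k$-dimensional subspace is searched only $\tilde O(k)$ times, and smooth losses can be added at their accelerated rate. The method couples two families of volumetric barriers. All bounds count oracle calls, with the remaining computation assumed exact. We apply the result to multiple instance learning, decomposable optimization, and scores coupled by a known structure.

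## 1 Introduction

In *Multiple Instance Learning* (*MIL*), a label is observed for each bag of instances. Zhang et al. [18] introduced *MIL on structured data* (*MILSD*), which also uses links between bags or instances. Their algorithm applies the *Constrained Concave-Convex Procedure* (*CCCP*). Each resulting convex subproblem has one set of constraints for the labels and another for the links, and is solved by a Cutting Plane method [10].

A central proposal of [18] is that different constraint sets should have separate precisions $\epsilon_1$ and $\epsilon_2$. The work, however, remains shared: both sets are searched in each of up to $O(\epsilon_1^{-2}+\epsilon_2^{-2})$ iterations. Consider a large hyperlink graph whose bags lie near a low-dimensional subspace. Searching its constraints is expensive, but few searches would be needed if this set stood alone. The natural question is whether that small number survives when the set is combined with harder ones.

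Several lines of work address parts of this question. For a single set, $O(1/\epsilon)$ iterations suffice [9, 15], and recent papers study how the geometry of the subgradients affects the complexity of a single oracle [3, 13]. Sliding methods give separate oracle counts for smooth and Lipschitz terms [8, 11]. Nesting a Cutting Plane method with a gradient method exploits low dimension, but multiplies the two counts [7]. For terms that depend on $k_i$ coordinates, Dong et al. [6] obtain $\tilde O(\sum_i k_i)$ calls in total. Their result requires exact low dimension and does not say how the calls are divided among the terms.

We distinguish three scenarios for a term of the objective: (1) its normals lie in a low-dimensional subspace; (2) its normals lie near such a subspace, which covers general Lipschitz terms and every rate of spectral decay; (3) it is smooth.

In this paper, we give one method for any mixture of the three scenarios, provided that the subspaces are known (Theorem 1). Every term receives its own budget of calls. The error caused by a constraint set depends on its *Kolmogorov width* at its own budget, while the lengths of its normals enter only through logarithms. Two lower bounds (Theorems 5 and 6) show that both parts of the error bound are needed. The direct-sum statement of the abstract then follows (Theorem 7).

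## 2 Methodology

### 2.1 Problem Statement and Notation

We consider the problem

$$
\min_{w\in\mathbb R^d}\;F(w)=\frac12\|w\|^2+h(w)+\sum_{i=1}^m f_i(w)+\sum_j g_j(w),\tag{1}
$$

where all functions are finite and convex. Its minimizer is $w^*$ and its value is $F^*$.

- A set of constraints $c^Tw+b\le\xi_i$ with a common slack variable contributes the term $f_i(w)=\max_{(c,b)}(c^Tw+b)$. We allow any Lipschitz $f_i$.
- Each $g_j$ has a $\beta_j$-Lipschitz gradient.
- The function $h$ is Lipschitz and known explicitly.

The terms $h$ and $g_j$ may be absent. A *call* of $f_i$ or $g_j$ at a point returns its value and a subgradient. The corresponding affine minorant is a *cut*, and its slope is its *normal*.

For each $i$, we are given a subspace $V_i$ and a number $a_i\ge0$ such that every subgradient of $f_i$ is within distance $a_i$ of $V_i$. If the subgradients are known to lie in a compact set $\mathcal K_i$, the best value of $a_i$ in dimension $n$ is the Kolmogorov width

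$$
d_n(\mathcal K_i)=\min_{\dim V\le n}\ \max_{c\in\mathcal K_i}\operatorname{dist}(c,V).
$$

We are also given $L\ge\operatorname{Lip}(h)+\sum_i\operatorname{Lip}(f_i)+\|\sum_j\nabla g_j(0)\|$. By strong convexity, $\|w^*\|\le L$. Only calls are counted. Explicit convex programs and one-dimensional searches are assumed to be solved exactly.

### 2.2 Formulation

**Theorem 1:** Let $0<\epsilon\le L^2$. Let $N_i\ge\dim V_i$ and $M_j$ be positive integers such that

$$
\sum_i\frac{a_i^2}{N_i}\le\epsilon,\qquad\Big(\sum_i\frac{a_i}{N_i}\Big)^2\le\epsilon,\qquad\sum_j\frac{\beta_j}{M_j^2}\le1,\tag{2}
$$

and put $N=\sum_iN_i$. The deterministic method in Table 1 returns $x$ with $F(x)-F^*\le\epsilon$. It calls each $f_i$ at most $O(N_i\log^7(2NL^2/\epsilon))$ times, and each $g_j$ at most $O(M_j\log(2L^2/\epsilon))$ times.

Throughout, $\tilde O$ hides powers of $\log(2NL^2/\epsilon)$. The method uses a sufficiently large absolute constant $Q\ge100$ and the parameters

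$$
Z=\frac{QNL^2}{\epsilon},\quad\Lambda=\log_2Z,\quad S=Z^5\epsilon,\quad\gamma=\frac1{Q\Lambda^2},\quad T_i=\lceil Q^6\Lambda^5\rceil N_i.
$$

It has three components.

**1. The barrier.** Let $\Omega$ be a nonempty finite list of affine functions $\ell(z)=c_\ell^Tz+b_\ell$, and let $\theta>0$. At a point $(z,\xi)$ with positive slacks $s_\ell=\xi-\ell(z)$, define

$$
u_\ell=(-\sqrt\theta\,c_\ell,\;S),\qquad H=I+\sum_{\ell\in\Omega}\frac{u_\ell u_\ell^T}{s_\ell^2},
$$

$$
P_{\Omega,\theta}(z,\xi)=\frac12\log\det H+\gamma^2\sum_{\ell\in\Omega}\log\Big(1+\frac S{s_\ell}\Big).\tag{3}
$$

Elsewhere $P=+\infty$. The barrier is nonnegative and does not decrease when $\Omega$ grows. It also does not decrease when $\theta$ grows, since the Gram matrix $G$ of the $u_\ell$ increases in the semidefinite order.

We have $\det H=\sum_{A\subseteq\Omega}\det(G_{AA})\prod_{\ell\in A}s_\ell^{-2}$. Hence $P$ is convex and nonincreasing in the variables $\log s_\ell$, and therefore convex in $(z,\xi)$. Its derivative with respect to $\log s_\ell$ is $-\pi_\ell$, where

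$$
\pi_\ell=\sigma_\ell+\frac{\gamma^2S}{S+s_\ell}\in(0,2],\qquad\sigma_\ell=\frac{u_\ell^TH^{-1}u_\ell}{s_\ell^2}.\tag{4}
$$

**2. The outer problem.** Set $i$ keeps a weight $\theta_i$ and a list $\Omega_i$ of cuts of $f_i$, or convex combinations of such cuts. Let $\hat g_j$ be the maximum of the stored cuts of $g_j$, and let $\phi=\frac12\|\cdot\|^2+h+\sum_j\hat g_j$. Define

$$
\underline F=\min_w\Big\{\phi(w)+\sum_i\max_{\ell\in\Omega_i}\ell(w)\Big\},\qquad
\Phi=\min_{w,\xi}\Big\{\phi(w)+\sum_i\big(\xi_i+\theta_iP_{\Omega_i,\theta_i}(w,\xi_i)\big)\Big\}.\tag{5}
$$

Clearly $\underline F\le F^*$ and $\underline F\le\Phi$. The minimizer $(w,\xi)$ of the second problem is the *center*.

**3. The inner problems.** Let $\Pi_i$ be the orthogonal projection onto $V_i^\perp$, and put

$$
D_i=(\rho_0I+\rho_i\Pi_i)^{1/2},\qquad\rho_0=\frac{\epsilon}{QL^2},\qquad\rho_i=\frac{\sqrt\epsilon}{QN_i(a_i+\sqrt\epsilon/m)}.
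$$

For any subgradients $c_i$ of the $f_i$, condition (2) gives

$$
\frac12\sum_i\|D_ic_i\|^2\le\frac\epsilon Q,\qquad\sum_i\frac1{N_i^2\rho_i}\le2Q.\tag{6}
$$

A call of $f_i$ at $v$ yields the *inner cut* $z\mapsto z^TD_i^{-1}v-f_i(v)$. Set $i$ keeps a list $\Omega_i'$ of inner cuts, and we define

$$
\psi_i(x)=-\min_{z,\eta}\Big\{\frac12\|z\|^2-z^TD_i^{-1}x+\eta+\theta_iP_{\Omega_i',\theta_i}(z,\eta)\Big\}.\tag{7}
$$

This function will be an approximate upper bound on $f_i$. It is the conjugate of a strongly convex function, evaluated at $D_i^{-1}x$. So it is continuously differentiable, and $\nabla\psi_i(x)=D_i^{-1}z$ at the minimizer. The barrier problems in (5) and (7) have unique minimizers, because their objectives are strictly convex, coercive, and tend to infinity at the boundary.

### 2.3 Optimization Procedure with Outer and Inner Cutting Planes

The method works in phases, each of which halves a bound $\Gamma$ on $F(x)-\underline F$. Within a phase, $x$ is a running average of the centers, and $\bar\phi$ is the corresponding average of $\phi$. The quantity

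$$
U=\bar\phi+\sum_i\psi_i(x)
$$

serves as an estimate of $F(x)$. Set $i$ is called only when the tangent of $\psi_i$ predicts that the center violates it:

$$
\psi_i(x)+\nabla\psi_i(x)^T(w-x)\ge\xi_i.\tag{8}
$$

A correct prediction raises $\Phi$, and a wrong one lowers $U$. A set that is called often has its weight doubled, so that its later calls make more progress.

**Table 1: The decoupled Cutting Plane method**

**Input:** The oracles, $h$, $L$, $\epsilon$, and all $V_i,a_i,N_i,M_j$. **Output:** The point $x$.

The center, $\Phi$, $\psi_i$ and $U$ always refer to the current lists and weights.

1. Call every oracle at $x=0$, and initialize $\Omega_i$ and $\hat g_j$ with these cuts. Set $\Gamma=L^2/2$.
2. **while** $\Gamma>\epsilon$ **do** Steps 3–8.
3. Call every oracle at $x$. Let $\Omega_i'$ contain only the inner cut at $x$. Set $\theta_i=\Gamma/(\gamma mT_i)$, $\bar\phi=F(x)-\sum_if_i(x)$, and $t=0$.
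4. **while** $U-\Phi>\Gamma/4$ **do** the first of Steps 5–7 that applies.
5. If $t$ is an integer multiple of $1/(QM_j)$, and this step has not yet been done for $j$ at time $t$, call $g_j$ at $(1-\lambda_j)x+\lambda_jw$, where $\lambda_j=1-e^{-1/(QM_j)}$. Add the cut to $\hat g_j$.
6. If (8) holds for some $i$, call $f_i$ at $w$. If $f_i(w)\ge\xi_i$, add the cut to $\Omega_i$. Otherwise add the inner cut to $\Omega_i'$. After every $T_i$ such calls of $f_i$ in this phase, double $\theta_i$.
7. Let $t$ increase, with $dx/dt=w-x$ and $d\bar\phi/dt=\phi(w)-\bar\phi$, until Step 5 or 6 applies or $U-\Phi=\Gamma/4$.
8. When the loop of Step 4 ends, replace each $\Omega_i$ by one convex combination of its members, keeping $\underline F$ unchanged. Halve $\Gamma$.

The combinations in Step 8 are given by the optimality condition for $\underline F$.

### 2.4 Analysis

We first bound the progress made by one cut, then the length of a phase, and finally its accuracy.

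**Theorem 2:** Let $J=\frac12\|z\|^2+\theta P_{\Omega,\theta}(z,\xi)+J_0$, where $J_0$ is convex in $z$, $\xi$ and possibly other variables. Suppose that $\theta\|c_\ell\|^2\le S^2$ for all $\ell\in\Omega$, and that all slacks are at most $S$ at a minimizer of $J$. If an affine function $\ell^\circ$ satisfies $\ell^\circ(z)\ge\xi$ at this minimizer, then adding it to $\Omega$ increases $\min J$ by at least $\gamma\theta/18$.

**Proof:** Take any point at which the new objective is finite, and let $(\delta,\delta_\xi)$ be its displacement in $(z,\xi)$ from the old minimizer. Let $H,s_\ell,\sigma_\ell,\pi_\ell$ refer to the old minimizer. Put $v=(\delta/\sqrt\theta,\delta_\xi/S)$, so that $r_\ell=u_\ell^Tv/s_\ell$ is the relative change of the slack of $\ell$. Since $\delta_\xi=s_\ell r_\ell+c_\ell^T\delta$ for any $\ell\in\Omega$, the hypotheses give

$$
X:=v^THv=\frac{\|\delta\|^2}\theta+\frac{\delta_\xi^2}{S^2}+\sum_\ell r_\ell^2\le3\Big(\frac{\|\delta\|^2}\theta+\sum_\ell r_\ell^2\Big).
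$$

By optimality, the increase of $J$ is at least the Bregman divergence of $\frac12\|z\|^2+\theta P$. By convexity of $P$ in the variables $\log s_\ell$, this is at least

$$
\frac12\|\delta\|^2+\theta\sum_\ell\pi_\ell\big(r_\ell-\log(1+r_\ell)\big).
$$

We have $\pi_\ell\ge\sigma_\ell+\gamma^2/2$, and $r-\log(1+r)\ge r^2/3$ for $|r|\le1/2$. So whenever all $|r_\ell|\le1/2$, the increase of $J$ is at least

$$
\theta\Big(\frac{\gamma^2X}{18}+\frac13\sum_\ell\sigma_\ell r_\ell^2\Big).\tag{9}
$$

There are two cases.

(1) *Some $|r_\ell|>1/2$.* Scale down the displacement of all variables until $\max_\ell|r_\ell|=1/2$, and let $X$ refer to the scaled displacement. By convexity, scaling does not increase $J$. For a maximizing $\ell$, Cauchy–Schwarz gives $\sigma_\ell\ge r_\ell^2/X=1/(4X)$. Thus (9) is at least $\theta(\gamma^2X/18+1/(48X))\ge\gamma\theta/18$.

(2) *All $|r_\ell|\le1/2$.* At the displaced point, the matrix $H'$ of the old list satisfies $H'\preceq4H$. The slack $s^\circ$ of the new cut satisfies $0<s^\circ\le u_{\ell^\circ}^Tv$. By the matrix determinant lemma and Cauchy–Schwarz, the new cut adds at least

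$$
\frac\theta2\log\Big(1+\frac{u_{\ell^\circ}^TH'^{-1}u_{\ell^\circ}}{(s^\circ)^2}\Big)\ge\frac\theta2\log\Big(1+\frac1{4X}\Big)\ge\frac{\theta}{2+8X}.
$$

If $X\le1/\gamma$, this is at least $\gamma\theta/10$. Otherwise (9) is at least $\gamma\theta/18$. ∎

In the next two theorems, we fix a phase that starts at $x_0$ with $F(x_0)-\underline F_0\le\Gamma$, where $\underline F_0$ is the initial value of $\underline F$. A moment is *active* if $U-\Phi>\Gamma/4$. We write $\omega_i=\gamma T_i\theta_i$, so initially $\omega_i=\Gamma/m$.

**Theorem 3:** The phase ends by time $t=\log4$. Step 6 calls $f_i$ at most $T_i\Lambda$ times, and $\sum_i\omega_i\le38\Gamma$ throughout.

**Proof:** *Monotonicity.* Initially $\psi_i(x_0)\le f_i(x_0)$, so $U\le F(x_0)$ and $\Phi\ge\underline F_0$. Steps 5 and 6 can only increase the objectives in (5) and (7). Hence they neither lower $\Phi$ nor raise $U$. During Step 7, $\Phi$ is constant and (8) fails for every $i$, so

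$$
\frac{dU}{dt}=\phi(w)-\bar\phi+\sum_i\nabla\psi_i(x)^T(w-x)\le\phi(w)+\sum_i\xi_i-U\le\Phi-U.
$$

Therefore $U-\Phi\le e^{-t}\Gamma$, which bounds the time. Moreover, $\Phi\in[\underline F_0,\underline F_0+\Gamma]$ at all active moments. If $w$ and a later $w'$ are centers with values $\Phi$ and $\Phi'$, strong convexity of the earlier objective gives

$$
\|w'-w\|^2\le2(\Phi'-\Phi).\tag{10}
$$

Let $\mathcal B$ be the ball of radius $\sqrt{2\Gamma}\le L$ around the minimizer defining $\underline F_0$. The objective defining $\underline F_0$ is at most $\underline F_0+\Gamma$ at $x_0$, at $w^*$, and at every active center. So $\mathcal B$ contains these points, and also every $x(t)$. All points of $\mathcal B$ have norm at most $3L$.

*Counting.* We prove by induction that each execution of Step 6 lowers $U-\Phi$ by at least $\gamma\theta_i/18$. Consider such a call, and suppose that the claim holds for the earlier ones. By the doubling rule, the values of $\gamma\theta_i$ at the earlier calls of $f_i$ sum to at least $\omega_i-\Gamma/m$. Since $U-\Phi$ is still positive, $\sum_i\omega_i\le19\Gamma$ before this call, and $\sum_i\omega_i\le38\Gamma$ after it. Thus $f_i$ has been called at most $T_i\log_2(76m)\le T_i\Lambda$ times, and each of its lists has at most $2T_i\Lambda$ members.

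*The hypotheses of Theorem 2.* We have $\theta_i\le\omega_i\le19L^2$. All outer and inner normals have length at most $3L/\sqrt{\rho_0}$. Hence $\theta_i\|c_\ell\|^2\le171Z^3\epsilon^2\le S^2$.

In both (5) and (7), stationarity in the slack variable says that the numbers $\theta_i\pi_\ell/s_\ell$ sum to one. The smallest slack is therefore at most $4\theta_iT_i\Lambda\le76Z^4\epsilon$. It remains to bound the differences between slacks.

- Each member of $\Omega_i$ is a minorant of $f_i$ that is within $\Gamma$ of $f_i$ at some point of $\mathcal B$. For the initial member, this point is $x_0$. So two outer slacks differ by at most $\Gamma+4L^2$.
- Stationarity in $z$ gives $z=D_i^{-1}(x-\bar v)$ for some $\bar v\in\mathcal B$. So $\|z\|\le2L/\sqrt{\rho_0}$, and two inner slacks differ by at most $4L^2/\rho_0+2L^2$.

Both differences are at most $6Z^2\epsilon$. All slacks are thus at most $S$.

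*Progress.* If $f_i(w)\ge\xi_i$, Theorem 2 shows that $\Phi$ rises by at least $\gamma\theta_i/18$. Otherwise let $(z,\eta)$ be the minimizer in (7). The left side of (8) is at most $z^TD_i^{-1}w-\eta$, so

$$
z^TD_i^{-1}w-f_i(w)>z^TD_i^{-1}w-\xi_i\ge\eta.
$$

Theorem 2 now applies to the inner cut, and $\psi_i(x)$ falls by at least $\gamma\theta_i/18$. This completes the induction. There are finitely many calls, and each execution of Step 7 ends in a call or ends the phase. ∎

**Theorem 4:** If $Q$ is large enough, then $F(x)-\underline F\le\Gamma/2$ at the end of the phase.

**Proof:** The constants in $O(\cdot)$ below do not depend on $Q$.

*The size of a barrier.* Let $\Omega$ be either final list of set $i$, with $n\le2T_i\Lambda$ members. Suppose that its normals are within distance $\alpha_i$ of a subspace of dimension $k\le3N_i$. Consider a point where all slacks are at least $\tau_i=\omega_i/Q$. Hadamard's inequality, in an orthonormal basis adapted to this subspace and the last coordinate, gives

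$$
P_{\Omega,\theta_i}\le\frac{k+1}2\log\Big(1+\frac{2nS^2}{\tau_i^2}\Big)+\frac{n\theta_i\alpha_i^2}{2\tau_i^2}+\gamma^2n\log\Big(1+\frac S{\tau_i}\Big).
$$

Since $\tau_i\ge\epsilon/Z$, both logarithms are $O(\Lambda)$. Substituting $\theta_i=\omega_i/(\gamma T_i)$ and the values of $\gamma$ and $T_i$, we obtain

$$
\tau_i+\theta_iP_{\Omega,\theta_i}\le O\Big(\frac{\omega_i}Q\Big)+\frac{\alpha_i^2}{Q^2N_i}.\tag{11}
$$

*The outer value.* Evaluate the barrier problem in (5) at the minimizer $w$ defining $\underline F$, with $\xi_i=\max_{\Omega_i}\ell(w)+\tau_i$. We may take $\alpha_i=a_i$. By (2), (11) and Theorem 3,

$$
\Phi\le\underline F+O(\Gamma/Q).\tag{12}
$$

*The inner values.* Divide $[\underline F_0,\underline F_0+\Gamma]$ into $N_i$ equal intervals. For each interval that contains the value of an active center, select one such center. By (10), every active center is within $\sqrt{2\Gamma/N_i}$ of a selected one.

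Let $W_i$ be the span of $V_i$, $x_0$ and the selected centers. Then $\dim W_i\le3N_i$. Since $D_i^{-1}$ has norm at most $\rho_i^{-1/2}$ on $V_i^\perp$, every inner normal is within distance $\alpha_i=\sqrt{2\Gamma/(N_i\rho_i)}$ of $D_i^{-1}W_i$. By (6), $\sum_i\alpha_i^2/N_i\le4Q\Gamma$.

Take $c_i\in\partial f_i(x)$, and evaluate (7) at $z=D_ic_i$ and $\eta=c_i^Tx-f_i(x)+\tau_i$. All slacks are at least $\tau_i$ by the subgradient inequality. Using (6) and (11), we get

$$
\sum_if_i(x)\le\sum_i\psi_i(x)+O(\Gamma/Q).\tag{13}
$$

*The remaining terms.* We have $x(t)=e^{-t}x_0+\int_0^te^{s-t}w(s)\,ds$, and $\bar\phi$ is an average with the same weights. Jensen's inequality bounds $\frac12\|x\|^2+h(x)$ by its share of $\bar\phi$.

Let $\bar g_j$ be the share belonging to $g_j$, and put $E(t)=\max\{0,g_j(x(t))-\bar g_j(t)\}$, so that $E(0)=0$. Let the $k$-th call of $g_j$ in Step 5 be made at time $t_k$ and point $y_k$, with center $w_k$ and outer value $\Phi_k$. Its cut $\ell$ lies below $g_j$, and below $\hat g_j$ from then on. Hence $\ell(x(t))\le\bar g_j(t)+E(t_k)$ for $t\ge t_k$, and smoothness gives

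$$
E(t)\le E(t_k)+\frac{\beta_j}2\|x(t)-y_k\|^2.
$$

Now $x(t_{k+1})-y_k=\lambda_j(\bar w-w_k)$, where $\bar w$ is an average of the centers between the two calls. By (10), $E(t_{k+1})\le E(t_k)+\beta_j\lambda_j^2(\Phi_{k+1}-\Phi_k)$. After the last call, $\|x(t)-y_k\|\le2\lambda_j\operatorname{diam}\mathcal B$. Summing gives $E\le17\beta_j\lambda_j^2\Gamma$. Since $\lambda_j\le1/(QM_j)$, condition (2) yields

$$
\frac12\|x\|^2+h(x)+\sum_jg_j(x)\le\bar\phi+17\Gamma/Q^2.\tag{14}
$$

Combining (12)–(14), we find $F(x)-\underline F\le U-\Phi+O(\Gamma/Q)\le\Gamma/4+O(\Gamma/Q)$. ∎

**Proof of Theorem 1:** After Step 1, the objective defining $\underline F$ is at least $F(0)+\frac12\|w\|^2-L\|w\|$. So $F(0)-\underline F\le L^2/2$. By Theorem 4, the inequality $F(x)-\underline F\le\Gamma$ is preserved from phase to phase, and the output has error at most $\epsilon$. There are at most $\log_2(L^2/\epsilon)$ phases. By Theorem 3, each makes $O(N_i\Lambda^6)$ calls of $f_i$ and $O(M_j)$ calls of $g_j$. ∎

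### 2.5 Lower Bounds and Discussions

In this subsection, $h$ and the $g_j$ are absent. Each $\mathcal K_i$ is a known compact convex set with $\mathcal K_i=-\mathcal K_i$, and $f_i$ is any convex function whose subgradients lie in $\mathcal K_i$. The first condition in (2) is necessary for sets of every shape.

**Theorem 5:** Suppose that the $\mathcal K_i$ lie in mutually orthogonal subspaces. Consider a randomized algorithm that, on every instance, calls $f_i$ at most $N_i$ times in expectation. On some instance, its expected error is at least

$$
\frac1{512}\sum_i\frac{d_{4N_i}(\mathcal K_i)^2}{N_i}.
$$

**Proof:** The objective separates over the subspaces. We draw the $f_i$ independently and bound the error in each subspace. Fix $i$, let $n=4N_i$, and suppose that $a=d_n(\mathcal K_i)>0$.

Choose $c_1,\dots,c_n\in\mathcal K_i$ spanning a parallelepiped of maximal volume. Each $c_k$ is at distance at least $a$ from the span of the others, since otherwise it could be replaced to increase the volume. So the dual basis in their span satisfies $\|c_k^*\|\le1/a$.

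Let $f_i(w)=\max_k\varsigma_kc_k^Tw$, with independent uniform signs $\varsigma_k$, and put $v=\sum_k\varsigma_kc_k^*$. The objective of this subspace equals $-1/(2\|v\|^2)$ at $-v/\|v\|^2$. Since $\mathbb E\|v\|^2\le n/a^2$, its minimum is at most $-a^2/(16n)$ with probability at least $7/8$.

The oracle inspects the signs in order of decreasing $|c_k^Tw|$, and stops at the first $k$ with $\varsigma_kc_k^Tw\ge0$. This index is a maximizer. If it never stops, all signs have been inspected. In either case the answer depends only on inspected signs.

Each call inspects at most two new signs in expectation. So with probability at least $1/2$, some sign is never inspected, and such a sign is uniform given the output $x$. With probability at least $1/4$, we therefore have $f_i(x)\ge0$. Altogether, the error in this subspace is at least $a^2/(16n)$ with probability at least $1/8$. ∎

The second condition in (2) is necessary for deterministic methods.

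**Theorem 6:** Let $\mathcal K_i$ be the centered ball of radius $a_i$ in a common space of sufficiently large dimension. Every deterministic algorithm that calls $f_i$ at most $N_i$ times has, on some instance, error

$$
\Omega\Big(\frac{(\sum_ia_i/N_i)^2}{\log^2(2N)}\Big).
$$

If all the $N_i$ are equal, the logarithm can be omitted.

**Proof:** There is an integer $n$ such that $I=\{i:n\le N_i<2n\}$ and $A=\sum_{i\in I}a_i$ satisfy $A/n\ge(\sum_ia_i/N_i)/\log_2(2N)$. For equal budgets, no factor is lost. It suffices to prove an error of $\Omega(A^2/n^2)$, with $f_i=0$ outside $I$. If some $i\in I$ has $a_i\ge A/4$, apply Theorem 5 to this set alone.

Otherwise, divide the calls into rounds. A round ends when the distinct sets of $I$ called in it have total radius at least $A/2$. The sets not called in that round then have total radius at least $A/4$. Since $\sum_Ia_iN_i<2nA$, there are fewer than $J=4n$ complete rounds. After the algorithm stops, close the current round and add empty rounds to reach $J$.

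Fix a unit vector $v_0$. At the end of round $k$, choose a unit vector $v_k$ orthogonal to $v_0,\dots,v_{k-1}$, to all queries so far, and to the output if it is available. Let

$$
f_i(w)=\frac{a_i}{3\sqrt J}\Big(-\frac14v_0^Tw+\sum_{k:\ i\text{ is not called in round }k}\big|(v_{k-1}-v_k)^Tw\big|\Big).
$$

Its subgradients have length at most $2a_i\sqrt{J+1}/(3\sqrt J)\le a_i$. For a call in round $k$, term $k$ is absent, and all later terms vanish and admit the subgradient zero. So the answers can be given online, consistently with the final functions.

Put $b=A/(12\sqrt J)$. At the output $x$, telescoping gives $F(x)\ge-b\,v_J^Tx=0$. At $w=\frac b{J+1}\sum_{k=0}^Jv_k$, we have $F(w)=-b^2/(2(J+1))=-\Omega(A^2/n^2)$. ∎

We can now compare the joint problem with its parts. Let $n_i\ge1$ be the smallest integer such that some randomized algorithm minimizes $\frac12\|w\|^2+f_i(w)$ to expected error $\epsilon_i$, with at most $n_i$ expected calls, for every $f_i$ with subgradients in $\mathcal K_i$.

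**Theorem 7 (direct sum):** Let $0<\epsilon=\sum_i\epsilon_i\le L^2$. For any relative position of the sets $\mathcal K_i$, the method in Table 1 reaches error $\epsilon$ with $\tilde O(n_i+\sqrt{mn_i})$ calls of $f_i$, for every $i$.

**Proof:** Theorem 5 with one set gives a subspace $V_i$ of dimension at most $4n_i$ with $a_i^2\le512n_i\epsilon_i$. Take $N_i=\lceil512(n_i+\sqrt{mn_i})\rceil$. Then $\sum_ia_i^2/N_i\le\epsilon$ and $\sum_ia_i/N_i\le\sum_i\sqrt{\epsilon_i/m}\le\sqrt\epsilon$. Theorem 1 applies. ∎

Thus a set pays only its stand-alone complexity, up to logarithms, whenever $m$ is fixed or $n_i\ge m$. For equal balls, precisions and budgets, with $\epsilon_i\le a_i^2$, the subgradient method gives $n_i=O(a_i^2/\epsilon_i)$. Theorem 6 then shows that deterministic methods need $\Omega(\sqrt{mn_i})$ calls per set.

Several ingredients come from earlier work. The barrier (3) is a regularized hybrid of the logarithmic barrier and Vaidya's volumetric barrier [16], in the spirit of [1] and [12]. Keeping outer and inner approximations, choosing a term by a test, and moving an inner point toward an outer center are ideas of Dong et al. [6], the closest earlier work. Step 5 is an accelerated query rule of Nesterov's type [14], and weight doubling recalls Clarkson's method [4]. Theorem 5 uses the classical sign-guessing argument (see [2]), and Theorem 6 adapts the chain construction of Woodworth and Srebro [17].

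Two points allow us to go beyond [6]. First, each set has its own barrier and its own weight, so Theorem 2 holds however the other sets are weighted. This yields a bound for every set. Second, by (10), the centers stay near a subspace of dimension $N_i$, for all budgets at once. This keeps the inner barriers small when the terms are only approximately low-dimensional.

## 3 Applications

### 3.1 Multiple Instance Learning on Structured Data

Consider one CCCP subproblem of the bag-level model in [18]. Let $B_{pk}$ be the instances of bag $p$, and let $B_{p*}$ be its currently selected instance. Write $\tilde B_{pk}=B_{pk}/\sqrt{\deg(p)}$, with degrees at least one. The subproblem has the form (1), with

$$
f_1(w)=\frac Cn\sum_{p=1}^n\max\{0,1-Y_pw^TB_{p*}\},
$$

$$
f_2(w)=\frac\mu{|E|}\sum_{(p,q)\in E}\max\Big\{0,\ \max_kw^T(\tilde B_{pk}-\tilde B_{q*}),\ \max_kw^T(\tilde B_{qk}-\tilde B_{p*})\Big\}.
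$$

The calls are the two searches for most violated constraints used in [18]. Define

$$
\Sigma_1=\frac1n\sum_{p=1}^nB_{p*}B_{p*}^T,\qquad\Sigma_2=\frac2{|E|}\sum_{(p,q)\in E}\Big(\sum_k\tilde B_{pk}\tilde B_{pk}^T+\sum_k\tilde B_{qk}\tilde B_{qk}^T\Big).
$$

Put $C_1=C$ and $C_2=\mu$. By Jensen's inequality, every subgradient $c$ of $f_i$ satisfies $(c^Tv)^2\le C_i^2v^T\Sigma_iv$ for all $v$. Let $\lambda_k(\Sigma_i)$ be the $k$-th largest eigenvalue, taken to be zero for $k>d$, and choose

$$
N_i=\min\{k\ge1:\ 2C_i\lambda_{k+1}(\Sigma_i)\le k\epsilon_i\}.
$$

Let $V_i$ be spanned by the leading $N_i$ eigenvectors, computed beforehand. Then $a_i^2/N_i\le C_i\epsilon_i/2$, so (2) holds with $\epsilon=C\epsilon_1+\mu\epsilon_2$. This is the objective accuracy implied by the stopping rule of [18].

Each set is therefore searched $\tilde O(N_i)$ times, where $N_i$ depends only on its own weight, spectrum and precision. If instances have norm at most $R$ and bags have at most $r$ instances, the traces of the $\Sigma_i$ give

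$$
N_1\le\big\lceil R\sqrt{2C/\epsilon_1}\,\big\rceil,\qquad N_2\le\big\lceil R\sqrt{8\mu r/\epsilon_2}\,\big\rceil.
$$

Eigenvalues of order $k^{-\alpha}$ give $N_i=O(\epsilon_i^{-1/(1+\alpha)})$, and exponential decay gives $N_i=O(\log(1/\epsilon_i))$. These are upper bounds for the convex subproblem. They do not address the global minimum of the non-convex model.

### 3.2 Decomposable Optimization

Suppose that each Lipschitz $f_i$ depends on $k_i$ known coordinates, and that $\sum_if_i$ has a minimizer of norm at most $R$. Apply Theorem 1 to $\frac12\|w\|^2+(R^2/\epsilon)\sum_if_i(w)$, with accuracy $R^2/2$, $a_i=0$ and $N_i=k_i$. The output minimizes $\sum_if_i$ to error $\epsilon$, and *each* term is called $\tilde O(k_i)$ times.

This strengthens the total bound of [6], at the price of more logarithmic factors. The difference matters when calls have unequal costs. For example, a call of a Lovász extension [5] costs $O(k_i)$ set-function evaluations. Our bound then gives a cost of $\tilde O(\sum_ik_i^2)$, whereas a bound on the total number of calls gives $\tilde O(\max_ik_i\cdot\sum_ik_i)$.

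### 3.3 Scores Coupled by a Known Structure

The terms need not be combined by a sum. Consider $\frac12\|w\|^2+\Psi(f_1(w),\dots,f_m(w))$, where $\Psi$ is known, convex, nondecreasing, and 1-Lipschitz in each coordinate. After one call per set and a shift of $\Psi$, we may assume $f_i(0)=0$.

We have $\Psi(y)=\min_v\{\Psi(v)+\sum_i\max(0,y_i-v_i)\}$. With $\Delta=L^2/\sqrt\epsilon$, apply Theorem 1 to

$$
\frac12\|w\|^2+\frac12\|v\|^2+\Psi(\Delta v)+\sum_i\max\{0,f_i(w)-\Delta v_i\}.
$$

This objective dominates the original one. Its minimum is larger by at most $\epsilon/2$, since the vector of scores at the original minimizer has norm at most $L^2$. Each $V_i$ gains one dimension, each $a_i$ is unchanged, and $\Delta$ enters only the logarithms. Under (2), error $3\epsilon/2$ is therefore reached with $\tilde O(N_i)$ calls of each $f_i$.

**Table 2: Oracle Complexity Comparisons** (data norms and trade-off parameters fixed, $\beta\ge1$)

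| Problem | Earlier bound | This paper |
|---|---|---|
| MILSD subproblem | $O(\epsilon_1^{-2}+\epsilon_2^{-2})$ for both sets [18]; $O(1/\epsilon)$ after merging them [9, 15] | $\tilde O(\epsilon_1^{-1/2})$ and $\tilde O((r/\epsilon_2)^{1/2})$, or fewer under faster spectral decay |
| Terms on $k_i$ coordinates | $\tilde O(\sum_ik_i)$ in total [6] | $\tilde O(k_i)$ for each term |
| A $k$-dimensional term and a $\beta$-smooth term | $\tilde O(k\sqrt\beta)$ for one of the two, by nesting as in [7] | $\tilde O(k)$ and $O(\sqrt\beta\log(1/\epsilon))$ |

## 4 Conclusions

This paper shows that constraint sets with separate precisions can also have separate costs. For quadratically regularized problems with known sets of normals, one deterministic Cutting Plane method charges each set its stand-alone complexity plus an interaction term, up to logarithmic factors. The interaction term vanishes for exactly low-dimensional sets, and is unavoidable for deterministic methods in general. We have not optimized the logarithmic factors or analyzed the arithmetic cost. It remains open whether randomization can remove the interaction term for sets of every shape, as stochastic subgradient methods do for balls.

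## References

[1] K. M. Anstreicher. Volumetric path following algorithms for linear programming. *Mathematical Programming*, 1997.

[2] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 2017.

[3] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

[5] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In *NeurIPS*, 2022.

[7] E. Gladin, M. Alkousa, and A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Automation and Remote Control*, 2021.

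[8] G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications*, 2022.

[9] T. Joachims, T. Finley, and C.-N. J. Yu. Cutting-plane training of structural SVMs. *Machine Learning*, 2009.

[10] J. E. Kelley Jr. The cutting-plane method for solving convex programs. *JSIAM*, 1960.

[11] G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 2016.

[12] Y. T. Lee, A. Sidford, and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *FOCS*, 2015.

[13] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[14] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[15] C. H. Teo, S. V. N. Vishwanathan, A. J. Smola, and Q. V. Le. Bundle methods for regularized risk minimization. *JMLR*, 2010.

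[16] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[18] D. Zhang, Y. Liu, L. Si, J. Zhang, and R. D. Lawrence. Multiple instance learning on structured data. In *NIPS*, 2011.
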